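# Provable Compositional Generalization Without the Seen-Inputs Assumption: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Li (2025) characterizes provable compositional generalization by a condition called AS-UMR. The necessity direction assumes that a provably generalizing model has seen all of its test component inputs in training. We remove this assumption and extend the characterization to components with Lipschitz bounds. For exact predictions, a closed-form condition is necessary and sufficient on arbitrary computational graphs, at every width. It reduces to AS-UMR when no bound is attained in training, and it can hold without AS-UMR otherwise. For predictions with a margin, a second condition also covers inexact representations and activity regularization. It is necessary and sufficient above an explicit width. One dimension below that width, necessity fails and deciding provable generalization is coNP-hard. As an application, we determine when minimizing activation power yields AS-UMR on binary two-step tasks, and we find the exact power threshold for Li's XOR task.

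## 1 Introduction

A network generalizes compositionally when it handles new arrangements of familiar parts (Fodor and Pylyshyn 1988; Lake and Baroni 2018). The arrangements are usually too numerous to test, so one wants to know when success is guaranteed.

Li (2025, Theorem 1) states that a model provably generalizes if and only if it has Aligned Structure–Unambiguous Minimized Representation (AS-UMR). Necessity rests on Li's Assumption 1, which we call the *seen-inputs assumption*. It says that a provably generalizing model has met each test component input in training, or satisfies an unspecified equivalent condition. The word "provably" has no other formal definition there. The theorem also gives no quantitative account of representations that agree only approximately.

We call generalization *provable* when it holds in every model compatible with what is known. This knowledge consists of the graphs, a Lipschitz bound for each component, and information about the training activations. An infinite bound means that the component is only known to be deterministic.

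**Theorem 1 (Exact Predictions).** *Fix any computational graphs, widths and bounds $L_c\in(0,\infty]$. A model that obeys the bounds and fits the training data provably enables exact generalization (Definition 3) if and only if it has taut alignment (Definition 5). If no component attains its bound between two distinct training inputs, in particular if every $L_c=\infty$, taut alignment is equivalent to AS-UMR.*

Thus Li's equivalence is the case $L_c=\infty$, now proved without the seen-inputs assumption. The next theorem asks only for correct margins, and the training activations need not be known.

**Theorem 2 (Predictions with Margins).** *Consider a consistent and bounded specification (Definition 2, Assumptions A and B).*

1. *Weighted alignment (Definition 6) implies provable generalization with margins.*
2. *The converse holds if every hidden space has at least as many spare dimensions as free nodes.*
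3. *This requirement is sharp for every $k\ge1$. With $k$ free nodes and $k-1$ spare dimensions in each hidden space, the converse can fail, and deciding provable generalization is coNP-hard.*

Under AS-UMR, each use of a component at test time repeats a use in training. Taut alignment also allows averages of training uses between which the Lipschitz bound is attained. Weighted alignment allows inexact matches and balances their cost against the margin and the regularization budget.

The paper contributes:

1. The two characterizations, neither of which uses the seen-inputs assumption.
2. A sharp width threshold between polynomial-time approximation and hardness (Propositions 4 and 5).
3. A condition on the training data under which minimum activation power forces AS-UMR, which is also necessary for binary two-step tasks (Theorem 3).

As a preview, take Li's task $y=(x_1\oplus x_2)\oplus x_3$ with 1-Lipschitz components. Fitting its six training samples requires hidden power at least $3/2$. All fits of power at most $P$ classify both test samples correctly exactly when $P<19/12$. For $3/2<P<19/12$, this guarantee covers models with unseen test component inputs.

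## 2 Definitions and Assumptions

The training and test sets are finite. All norms are Euclidean, and tuples of vectors are concatenated.

### 2.1 Setting Definitions

**Definition 1 (Architecture and Model).** As in Li (2025), each sample $(X,Y)$ has a finite directed acyclic graph. Its input nodes hold $X$. Every other node applies a *component* to a tuple of earlier nodes. The nodes without outgoing edges are the output nodes, and none of them is an input node. The remaining nodes are *hidden*.

Each node takes values in one of finitely many Euclidean spaces of positive dimension. Each component has fixed argument spaces and a fixed result space. A space containing output nodes contains no other nodes, and a space containing hidden nodes is a *hidden space*. A *model* assigns a function to each component.

Graphs may vary between samples, and components may be reused freely. We identify nodes that evaluate the same expression on the same inputs. We write $h_v$ for the value of node $v$ and $\mathbf h_v$ for its argument tuple. The pair $(\mathbf h_v,h_v)$ is an *invocation*. The *trace* $T_c$ is the set of invocations of $c$ on training samples.

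Li never compares values produced by different components. To obtain that convention, give each of Li's components its own result space, and treat its uses on different tuples of argument spaces as separate components.

**Definition 2 (Specification).** A *specification* consists of an architecture together with:

- a bound $L_c\in(0,\infty]$ for each component;
- values for some *known* nodes, namely all input nodes, all training output nodes (their labels), and any chosen hidden training nodes;
- finitely many *premises*, each a non-strict affine inequality in the inner products $\langle h_u,h_v\rangle$ of hidden training nodes that share a space.

A model is *admissible* if each component $c$ is $L_c$-Lipschitz, the known nodes take their given values, and the premises hold. Every function counts as $\infty$-Lipschitz.

One example of a premise is a *power bound* $\sum_v m_v\|h_v\|^2\le P$ with $m_v\ge0$. Upper and lower bounds on $\|h_u-h_v\|^2$ are also premises. They express approximate minimality and unambiguity.

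Nodes that are not known are *free*. Let $S_E$ be the span of the known values in a space $E$. Then $E$ has $\dim E-\dim S_E$ *spare dimensions*. A specification is *wide* if each hidden space has at least as many spare dimensions as free nodes.

**Definition 3 (Provable Generalization).** A specification *provably enables exact generalization* if every admissible model outputs the label of every test sample. A model has this property if the specification that records all of its training values, with no premises, has it.

A *margin* is an affine function of the test outputs, such as a difference of logits. Given finitely many margins, a specification *provably enables generalization with margins* if all of them are positive in every admissible model.

### 2.2 Condition Definitions

**Definition 4 (AS-UMR; Li 2025).** A *reference* is a model on the same graphs, with arbitrary sets of hidden values, that is correct on all samples and whose test invocations all belong to its trace. A model has *AS-UMR* if, for some reference, pairing the values of corresponding training nodes gives a bijection in each hidden space.

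Two pairs $(a,b)$ and $(a',b')$ are *slack* for $L$ if $\|b-b'\|<L\|a-a'\|$. For $L=\infty$ this means $a\ne a'$. Let $T$ be the graph of an $L$-Lipschitz function on a finite set. A nonempty subset of $T$ is *taut* if no two of its members are slack. Put

$$\overline T=\bigcup_{J\subseteq T\text{ taut}}\operatorname{conv}J .$$

Singletons are taut, so $T\subseteq\overline T$.

**Definition 5 (Taut Alignment).** A model has *taut alignment* if each test graph can be labelled with vectors so that its inputs are $X$, its outputs are $Y$, and each invocation of a component $c$ lies in $\overline{T_c}$.

For the second condition, let all bounds be finite. An *assignment* gives arbitrary vectors to the free nodes. The *defects* are the following functions of the assignment:

- for nodes $u\neq v$ computed by the same component $c$, the function $\|h_u-h_v\|^2-L_c^2\|\mathbf h_u-\mathbf h_v\|^2$;
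- for each premise, written as $\varphi\le0$, the function $\varphi$.

**Definition 6 (Weighted Alignment).** A specification has *weighted alignment* if, for each margin $\mu$, there are weights $\lambda_\varphi\ge0$ on the defects such that

$$F=\mu+\sum_\varphi\lambda_\varphi\varphi$$

has a positive infimum over all assignments.

Given the weights, this is checked by linear algebra. Summing over free nodes, we can write

$$F=\gamma+2\sum_v\langle b_v,h_v\rangle+\sum_{u,v}K_{uv}\langle h_u,h_v\rangle, \tag{1}$$

where $K$ is symmetric with one block per space, and $b_v\in S_E$ for $v$ in a hidden space $E$. The infimum is positive exactly when $K\succeq0$ and $F$ has a stationary point with positive value. In particular, adding unused coordinates to hidden spaces does not change whether weighted alignment holds.

### 2.3 Necessity Assumptions

**Assumption A (Consistency).** Some model is admissible.

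This replaces Li's assumption of correct training predictions.

**Assumption B (Boundedness).** Every $L_c$ is finite and every component occurs in training. Every hidden training node is either known or has a positive coefficient in a power bound.

Assumption B can be read off the specification. Theorem 1 does not use it.

## 3 Derivations

This section states the steps, and the Appendix proves them. We use one classical extension result.

**Fact 1 (Kirszbraun 1934; Brehm 1981; Arora et al. 2018).** *An $L$-Lipschitz map from a finite subset of $\mathbb R^m$ to $\mathbb R^n$ extends to an $L$-Lipschitz map on $\mathbb R^m$ computed by a ReLU network.*

For $m=n$ and $L=1$, Brehm gives a piecewise isometric extension. Scaling, padding and projection give the general case, and clipping the input to a large box leaves finitely many affine pieces. Arora et al. show that continuous maps with finitely many affine pieces are ReLU networks. All counterexample models below come from Fact 1. Both theorems therefore remain true if components are required to be ReLU networks.

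The first lemma concerns a single function. It follows the usual proof of Kirszbraun's theorem, and Kirchheim, Spadaro and Székelyhidi (2015) already characterize the points of unique extension.

**Lemma 1 (Forced or Free).** *Let $T$ be the graph of an $L$-Lipschitz function on a finite set.*

*(a) Every $L$-Lipschitz function through $T$ passes through $\overline T$.*

*(b) If no pair in $\overline T$ has input $x$, then the vectors $y$ for which $(x,y)$ is slack with every member of $T$ form a nonempty open set.*

*(c) Each $y$ is the output of only finitely many pairs in $\overline T$.*

The second lemma adapts the Gram matrix method of performance estimation (Drori and Teboulle 2014; Taylor, Hendrickx and Glineur 2017; Ryu et al. 2020). For a margin $\mu$, define

$$\Psi=\max\{\mu,\ \max_\varphi\varphi\},\qquad \rho(\mu)=\inf_{\text{assignments}}\Psi .$$

**Lemma 2 (Lifting).** *Suppose Assumption B holds.*

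*(a) The margin $\mu$ is positive in every admissible model if and only if $\rho(\mu)>0$.*

*(b) The assignments embed in a convex set $\Omega$ to which $\mu$ and all defects extend affinely. For a wide specification, $\inf_\Omega\Psi=\rho(\mu)$.*

### 3.1 Necessity

Freedom at one hidden node does not immediately produce a wrong prediction. Later components might absorb the change, or a second use of the same component might cancel it. We handle both problems by constructing a countable set that contains every value from which forced steps can reach the label. We then make every free choice outside this set.

**Proposition 1 (Necessity, Exact Predictions).** *A model that provably enables exact generalization has taut alignment.*

For margins, the weights come from a separating hyperplane applied to Lemma 2.

**Proposition 2 (Necessity, Margins).** *Under Assumptions A and B, a wide specification that provably enables generalization with margins has weighted alignment.*

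### 3.2 Sufficiency

**Proposition 3 (Sufficiency).** *At every width, taut alignment implies provable exact generalization, and weighted alignment implies provable generalization with margins.*

**Corollary 1 (AS-UMR).** *Suppose a model fits the training data and every taut subset of its traces is a singleton. Then it has taut alignment if and only if it has AS-UMR.*

These results prove Theorem 1 and the first two parts of Theorem 2.

The hypothesis on taut subsets cannot be dropped. Take the single component $g(x_1,x_2)=x_1+x_2$ with $L=\sqrt2$, trained on $(0,0)$, $(2,2)$, $(1,0)$ and $(0,1)$. The first two invocations are taut, so $g(1,1)=2$ is forced. This test input is an unseen combination, and AS-UMR fails.

### 3.3 Width Threshold

In the complexity statements, data are rational and dimensions are written in unary.

**Proposition 4 (At the Threshold).** *For a wide specification satisfying Assumption B, $\min\{\rho(\mu),1\}$ can be computed to within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.*

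**Proposition 5 (Below the Threshold).** *Fix $k\ge1$. Among specifications satisfying Assumptions A and B with $k$ free nodes and $k-1$ spare dimensions in each hidden space, it is NP-hard to distinguish $\rho(\mu)\le0$ from $\rho(\mu)\ge1/\mathrm{poly}(\text{input size})$. This holds with known traces, no premises, all $L_c=1$, and one test sample with a scalar output. Some of these specifications provably generalize without having weighted alignment.*

With Lemma 2(a), this proves the last part of Theorem 2.

## 4 Example Approach

Following Li et al. (2019), Li (2025) penalizes the power of noisy hidden activations. The resulting guarantee is conditional on training reaching minimum entropy. We replace the noise by a Lipschitz bound and analyze the power objective itself.

Suppose all samples share a tree whose non-input positions have distinct components and spaces. Let $\mathcal Z$ be a reference whose hidden values and labels lie in $\{0,1\}$, with both values occurring at each hidden position in training. Let distinct input symbols be more than distance 1 apart, as one-hot vectors are. A *minimizer* is a model that has 1-Lipschitz components, fits the $N$ training samples, and subject to this minimizes

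$$W=\sum_{\text{training samples}}\ \sum_{\text{hidden positions}}\|h\|^2 .$$

**Definition 7 (Conflict Graph).** Fix a hidden position. A *fragment* is the part of a training input below that position. Its *mass* $m(u)$ is the number of training samples that contain it. Let $V_0$ and $V_1$ be the sets of fragments with reference values 0 and 1. Join two fragments if they occur in training samples that agree on all other inputs and have different labels. Every edge joins $V_0$ to $V_1$. Writing $\Gamma(S)$ for the neighbours of $S$, call the graph *balanced* if

$$\frac{m(\Gamma(S))}{m(V_1)}\ge\frac{m(S)}{m(V_0)}\qquad\text{for all }S\subseteq V_0 .$$

**Theorem 3 (Minimum Power).** *If every conflict graph is connected and balanced, then every minimizer has AS-UMR with reference $\mathcal Z$ and is correct on all test samples. Conversely, suppose there is one hidden position, of dimension at least 2. If every minimizer has AS-UMR with reference $\mathcal Z$, then the conflict graph is connected and balanced.*

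## 5 Minimal Example

Li's XOR task trains on $000,010,101,111,001,011$ and tests on $100,110$. Use the architecture $\hat y=g(f(x_1,x_2),x_3)$ with one-hot inputs, labels in $\{0,1\}$, bounds $L_f=L_g=1$, and hidden dimension at least 2. The power is

$$W=2\|h_{00}\|^2+2\|h_{01}\|^2+\|h_{10}\|^2+\|h_{11}\|^2 .$$

The conflict graph is complete bipartite, so Theorem 3 applies. Its proof gives the minimum power $3/2$. Weighted alignment tells us how far above the minimum the guarantee extends.

**Corollary 2 (Exact Budget).** *Take the premise $W\le P$, where $P\ge3/2$, and the margins $\hat y_{100}-\frac12$ and $\frac12-\hat y_{110}$. Generalization is provable if and only if $P<19/12$.*

Theorem 3 also describes changes to the data. Deleting $001$ leaves a balanced path, so five samples suffice at minimum power. Deleting $011$ as well disconnects the graph, which agrees with Li's ablation.

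Extra data can destroy the condition. Start from the five samples and add two new symbols for $x_3$, each seen only with the fragment $00$. The graph stays connected, but balance fails at $S=\{00\}$ because $2/3<3/4$.

## 6 Discussion

### 6.1 Logarithmic Width

An approximate form of necessity needs much less width.

**Proposition 6.** *There is an absolute constant $C$ with the following property. Suppose Assumptions A and B hold, all premises are power bounds, and $0<\varepsilon<1$. Suppose each hidden space with $k$ free nodes has at least $C\varepsilon^{-2}\log(k+1)$ spare dimensions. If generalization with margins is provable after every $L_c^2$ and every budget is multiplied by $1+\varepsilon$, then the original specification has weighted alignment.*

### 6.2 Scope

The graphs are given, and the internal size of a component is unrestricted. Further knowledge, such as linearity, could make more predictions provable. As in Li (2025), the reference in Theorem 1 is only required to exist, so the theorem does not single out one true hierarchy. Theorem 3 concerns global minimizers and makes no claim about gradient descent. The proofs have not been machine-checked.

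## 7 Related Work

**Recent theoretical work.** The closest result is that of Li (2025), from whom we take the graph framework, AS-UMR and the XOR task. Li's Theorem 2 avoids the seen-inputs assumption by including seen inputs in the definition of generalization. Here that property is derived when no bound is attained, and replaced by the exact condition otherwise.

Wiedemer et al. (2023) and Ahuja and Mansouri (2024) give sufficient conditions based on the training support. Kong et al. (2026) give a sufficient condition in which each local configuration has been witnessed in training. Chang et al. (2025) characterize generalization by substitution of fragments that agree in shared contexts, whereas Definition 7 uses fragments that disagree. Lippl and Stachenfeld (2025) analyze kernel models, and Uselis, Dittadi and Oh (2026) characterize embeddings with linear readouts. To our knowledge, none of these gives an exact condition for arbitrary graphs of shared Lipschitz components.

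**Mathematical tools.** Combining Kirszbraun's theorem, Gram matrices and duality is established practice in the analysis of optimization algorithms (Ryu et al. 2020). Proposition 2 applies that method to networks constrained by data. Taylor et al. (2017) note that low dimension leads to rank-constrained programs, which are NP-hard in general. Proposition 5 proves hardness for the present problem when a single dimension is missing from each hidden space. Its encoding of clauses as points to be avoided resembles reductions for covering radius (Frances and Litman 1997). The optimization problem behind Theorem 3 is a weighted relative of vector colouring (Karger, Motwani and Sudan 1998).

## 8 Conclusion

When provability means correctness in all compatible models, the necessity of AS-UMR for unconstrained components can be proved outright. Under Lipschitz bounds the exact condition is taut alignment. With margins and regularization it is weighted alignment, down to a sharp width threshold.

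## Appendix: Proofs

### A.1 Proofs in Derivations Section

#### Preliminaries

**Proof of Lemma 1.** The claims are immediate if $L=\infty$ or $T$ is empty. Otherwise write $T=\{(a_j,b_j)\}$. For a probability vector $\pi$, let $(\bar a,\bar b)=\sum_j\pi_j(a_j,b_j)$. Expanding squares gives

$$\sum_j\pi_j\big(\|y-b_j\|^2-L^2\|x-a_j\|^2\big)=\|y-\bar b\|^2-L^2\|x-\bar a\|^2-\Delta(\pi), \tag{2}$$

where

$$\Delta(\pi)=\tfrac12\sum_{i,j}\pi_i\pi_j\big(L^2\|a_i-a_j\|^2-\|b_i-b_j\|^2\big)\ge0 .$$

We have $\Delta(\pi)=0$ exactly when the support of $\pi$ is taut.

(a) Let $\pi$ have taut support, and let $f$ be an $L$-Lipschitz function through $T$. Put $x=\bar a$ and $y=f(\bar a)$. The left side of (2) is at most zero, and the right side is $\|f(\bar a)-\bar b\|^2$.

(b) Let $y$ minimize the coercive convex function

$$\Phi(y)=\max_j\big(\|y-b_j\|^2-L^2\|x-a_j\|^2\big).$$

At a minimum, zero is a convex combination of the gradients of the active terms. Hence $y=\bar b$ for some $\pi$ supported on active indices, and (2) gives $\Phi(y)=-L^2\|x-\bar a\|^2-\Delta(\pi)\le0$. Equality would put $(x,y)$ in $\overline T$. So the open set $\{\Phi<0\}$ is nonempty.

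(c) For coefficients $s_j$ that sum to zero and are supported on a taut set,

$$\Big\|\sum_j s_jb_j\Big\|^2=-\tfrac12\sum_{i,j}s_is_j\|b_i-b_j\|^2=L^2\Big\|\sum_j s_ja_j\Big\|^2 .$$

Since $L>0$, the output determines the input on the hull of each taut set. There are finitely many taut sets. ∎

**Proof of Lemma 2.** (a) An admissible model gives an assignment with all defects at most zero. By Fact 1, every such assignment comes from an admissible model. A failing admissible model therefore exists exactly when some assignment has $\Psi\le0$.

It remains to show that the closed set $\{\Psi\le1\}$ is bounded, so that a nonpositive infimum is attained. On this set, a free training node satisfies $\|h_v\|^2\le(P+1)/m_v$ for some power bound. Any other free node $v$ shares its component with a training node $u$, so

$$\|h_v\|\le\|h_u\|+1+L_c\big(\|\mathbf h_u\|+\|\mathbf h_v\|\big). \tag{3}$$

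Induction in topological order bounds all nodes.

(b) A point of $\Omega$ consists of a vector $p_v$ in the space of each free node $v$, and of a symmetric matrix $G_E$ indexed by the free nodes of each space $E$, such that

$$R_E:=G_E-\big(\langle p_u,p_v\rangle\big)_{u,v}\succeq0 .$$

By the Schur complement this is a linear matrix inequality, so $\Omega$ is convex. An assignment embeds by $p_v=h_v$ and $R_E=0$. The margin and each defect have the form (1). Extend them by substituting $p_v$ in the linear terms and $(G_E)_{uv}$ for $\langle h_u,h_v\rangle$. Then $\inf_\Omega\Psi\le\rho(\mu)$.

For the reverse inequality, take a point of $\Omega$. In a hidden space $E$, let $p'_v$ be the projection of $p_v$ onto $S_E$. The matrix $G_E-(\langle p'_u,p'_v\rangle)$ is the sum of $R_E$ and a Gram matrix, so it is positive semidefinite. By wideness, it is the Gram matrix of vectors $r_v\in E$ orthogonal to $S_E$. Set $h_v=p'_v+r_v$. This reproduces every inner product $(G_E)_{uv}$. It also reproduces every linear term, because the coefficients lie in $S_E$.

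In an output space, set $h_v=p_v$. The margin is unchanged. Since $R_E\succeq0$, each squared distance between output nodes is at most its extended value. Output nodes occur in no argument tuple and no premise, so no defect increases. The resulting assignment has no larger $\Psi$. ∎

#### Necessity

**Proof of Proposition 1.** Fix a test sample. Let $Q_0$ be the set of labels of its output nodes, each regarded as a point of its space. Obtain $Q_{n+1}$ from $Q_n$ by adding all entries of each tuple $x$ such that $(x,y)\in\overline{T_c}$ for some $c$ and some $y\in Q_n$. By Lemma 1(c), each $Q_n$ is finite. Thus $Q=\bigcup_nQ_n$ is countable, and

$$(x,y)\in\overline{T_c},\quad y\in Q\quad\Longrightarrow\quad\text{every entry of }x\text{ lies in }Q. \tag{4}$$

We label the test graph in topological order, starting from its inputs. We maintain finite $L_c$-Lipschitz sets $T'_c$, initially equal to $T_c$. Suppose the next node has component $c$ and argument tuple $x$.

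- If some pair $(x,y)$ lies in $\overline{T'_c}$, give the node the value $y$.
- Otherwise use Lemma 1(b) to choose $y\notin Q$ such that $(x,y)$ is slack with every member of $T'_c$. This is possible because a nonempty open set is uncountable. Give the node the value $y$, and add $(x,y)$ to $T'_c$.

An added pair is slack with all earlier and all later members. It therefore belongs to no taut set except its own singleton. At every stage,

$$\overline{T'_c}=\overline{T_c}\cup\{\text{pairs added to }T'_c\}. \tag{5}$$

Extend the final sets $T'_c$ by Fact 1. The resulting model passes through every $T_c$, so it reproduces all training values and is admissible. By Lemma 1(a) and (5), it computes the chosen labelling on the test graph. Provability forces its outputs to equal the labels, which lie in $Q$.

Now consider any non-input node whose value lies in $Q$. Its invocation is not an added pair, so by (5) it lies in $\overline{T_c}$. By (4), all of its arguments lie in $Q$. Every node has a path to an output, so backward induction puts every invocation in its set $\overline{T_c}$. This is the labelling required by Definition 5. ∎

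**Proof of Proposition 2.** Fix a margin $\mu$. By Lemma 2, $\Psi\ge\rho>0$ on $\Omega$, where $\rho=\rho(\mu)$. The image of $\Omega$ under the affine map $(\mu,(\varphi)_\varphi)$ is convex. It is disjoint from the open convex set of vectors whose coordinates are all less than $\rho$. A separating functional is bounded above on the latter set, so its coefficients are nonnegative. Normalizing their sum to 1 gives

$$\theta_0\mu+\sum_\varphi\theta_\varphi\varphi\ge\rho\quad\text{on }\Omega .$$

By Assumption A, some assignment has all defects at most zero. Hence $\theta_0>0$. Take $\lambda_\varphi=\theta_\varphi/\theta_0$. ∎

#### Sufficiency

**Proof of Proposition 3.** Under taut alignment, each admissible model passes through every $\overline{T_c}$ by Lemma 1(a). By induction in topological order it computes the labelling in Definition 5, so its outputs are correct.

Under weighted alignment, each admissible model has nonpositive defects, so $\mu\ge F>0$. ∎

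**Proof of Corollary 1.** Here $\overline{T_c}=T_c$, and the remaining argument is Li's. Under taut alignment, the labelling is the model's own computation. The model is therefore its own reference, with identity bijections.

Conversely, suppose AS-UMR holds. Translate the reference's hidden values through the bijections, leaving inputs and outputs unchanged. This carries its training invocations to those of the model. Each of its test invocations is one of its training invocations. The translated test graphs therefore satisfy Definition 5. ∎

#### Width Threshold

**Proof of Proposition 4.** By (3), we can compute a number $R$ of polynomial bit length such that $\sum_{v\text{ free}}\|h_v\|^2\le R$ whenever $\Psi\le1$. Take $R$ to be at least twice the number of free nodes. Let $\Omega_R$ be the part of $\Omega$ where $\sum_E\operatorname{tr}G_E\le R$. By Lemma 2(b),

$$\min\{\min_{\Omega_R}\Psi,\,1\}=\min\{\rho(\mu),1\}.$$

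The set $\Omega_R$ is given by rational linear matrix inequalities of polynomial size. In the Frobenius norm, it contains the ball of radius $1/2$ about $(p,G)=(0,I)$ and lies within distance $2R$ of the origin. The function $\Psi$ is a maximum of polynomially many rational affine functions. The ellipsoid method minimizes such a function over such a body to within $\varepsilon$ in the stated time (Grötschel, Lovász and Schrijver 1988, Chapter 4). ∎

**Proof of Proposition 5.** We reduce from 3-SAT. Let the formula have $n$ variables, each of which occurs, and three distinct variables in each clause. Put $M=2nk$ and $\Lambda=M+3$. We write $e_1,e_2,\dots$ for standard basis vectors.

*Architecture.* The inputs are $x_1,\dots,x_k\in\mathbb R^k$, $z_1,\dots,z_k\in\mathbb R$ and $s\in\mathbb R^{\Lambda^2}$. Variable $i$ has two hidden spaces, $E_i=\mathbb R^k$ and $E'_i=\mathbb R^{2k-1}$. Every sample computes

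$$h_{i\ell}=f_i(x_\ell,z_\ell)\in E_i,\qquad w_{i\ell}=f'_i(h_{i\ell},z_\ell)\in E'_i,\qquad \hat y=g(H,s),$$

where $1\le\ell\le k$ and $H$ concatenates the $M$ hidden values. All bounds equal 1.

*Probes.* A probe is a value $q$ of $H$ together with an integer $\tau$. List the following probes as $(q_j,\tau_j)$ for $j\ge1$. Unmentioned blocks of $q$ are zero.

1. For each $i,\ell$: block $w_{i\ell}$ is $-e_\ell$, and $\tau=M+3$.
2. For each $i$, each $\ell\ge2$ and each sign: block $h_{i\ell}$ is $\pm e_1$, and $\tau=M+1$.
3. For each clause: block $h_{i1}$ is $-\sigma_ie_1$ for its three variables, where $\sigma_i=\pm1$ is the sign of the literal, and $\tau=M+1$.

Also put $q_0=0$ and $\tau_0=0$.

*Samples.* Training sample $j\ge0$ has all $x_\ell=0$, known hidden values $H=q_j$, and label $\Lambda$. Its input $s$ is a zero-one vector with $\Lambda^2-\tau_j$ ones. It has $z_\ell=0$ if $j=0$, and $z_\ell=2(jk+\ell)$ otherwise. The test sample has $x_\ell=e_\ell$, $z_\ell=0$ and $s=0$. The margin is $\mu=\hat y$.

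The known values span one dimension of $E_i$ and $k$ dimensions of $E'_i$. So each hidden space has $k$ free nodes and $k-1$ spare dimensions.

Distinct $z$-values differ by at least 2. Invocations with distinct $z$-values therefore obey the Lipschitz bound whenever their results lie in the unit ball. Since $g$ is constant in training, Fact 1 gives Assumption A. Assumption B is clear.

*Satisfiable formulas.* Set $h_{i1}=\pm e_1$ according to a satisfying truth assignment. Set $h_{i\ell}=e_\ell$ for $\ell\ge2$, all $w_{i\ell}=e_\ell$, and $\hat y=0$. On invocations with $z=0$, both $f_i$ and $f'_i$ preserve distances.

The defect of $g$ between the test sample and sample $j$ is $\tau_j-\|H-q_j\|^2$. This is negative for $j=0$. For the three kinds of probe, $\|H-q_j\|^2$ equals $M+3$, equals $M+1$, and is at least $M+1$, respectively. All defects are thus nonpositive, and $\rho(\mu)\le0$.

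*Unsatisfiable formulas.* Put

$$r=\frac1{10k},\qquad \delta=\frac{r^2}{2},\qquad \eta=\frac{\delta}{2\Lambda+2M+1}.$$

Suppose some assignment has $\Psi\le\eta$. Comparison with sample 0 gives

$$\|h_{i\ell}\|^2\le1+\eta,\qquad \|w_{i\ell}\|^2\le\|h_{i\ell}\|^2+\eta,$$

so $\|H\|^2\le M+2M\eta$. Since $\hat y\le\eta$, the defects of $g$ give $\|H-q_j\|^2\ge\tau_j-(2\Lambda+1)\eta$. Therefore

$$-2\langle H,q_j\rangle\ge\tau_j-M-\|q_j\|^2-\delta .$$

Write $t_{i\ell}=\langle h_{i\ell},e_1\rangle$. The three kinds of probe yield

$$\langle w_{i\ell},e_\ell\rangle\ge1-\tfrac\delta2,\qquad |t_{i\ell}|\le\tfrac\delta2\ \ (\ell\ge2),\qquad \sum_{i\in\text{clause}}\sigma_it_{i1}\ge-1-\tfrac\delta2 . \tag{6}$$

The first inequality gives $\|w_{i\ell}-e_\ell\|^2\le2\eta+\delta\le r^2$. The defects of $f'_i$ then give the following lower bounds, and those of $f_i$ give the upper bounds:

$$1-3r\le\|h_{i\ell}\|^2\le1+r,\qquad 2-7r\le\|h_{i\ell}-h_{i\ell'}\|^2\le2+r\quad(\ell\ne\ell').$$

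Let $U$ be the matrix with columns $h_{i1},\dots,h_{ik}$. Each entry of $U^\top U-I$ has absolute value at most $5r$. The least eigenvalue of $U^\top U$ is thus at least $1-5kr=\frac12$. Because $U$ is square, $UU^\top$ has the same eigenvalues. This is the step that uses the missing dimension. It gives

$$\sum_\ell t_{i\ell}^2=e_1^\top UU^\top e_1\ge\tfrac12,$$

and hence $|t_{i1}|>\frac12$ by (6). The truth assignment given by the signs of the $t_{i1}$ falsifies some clause. For that clause, $\sum\sigma_it_{i1}<-\frac32$, contradicting (6). Hence $\rho(\mu)\ge\eta$.

*Failure of the converse.* An unsatisfiable formula gives a specification that provably generalizes. Add one coordinate to each $E_i$, and set $h_{i\ell}=e_{\ell+1}$, $w_{i\ell}=e_\ell$ and $\hat y=0$. The check for satisfiable formulas applies again, with squared distance $M+3$ to each clause probe. So the widened specification has a failing model and has no weighted alignment. Adding coordinates does not affect weighted alignment, so the original specification has none either. ∎

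### A.2 Proofs in Example Approach Section

**Proof of Theorem 3.** At a hidden position, put $\alpha=m(V_0)/N$ and $\beta=m(V_1)/N$, so that $\alpha+\beta=1$. For a unit vector $e$, the *collapsed representation* takes the value $-\beta e$ on $V_0$ and $\alpha e$ on $V_1$. Its power is $N\alpha\beta$.

Using it at every position is feasible. Equal argument tuples have equal results, distinct tuples are at least 1 apart, and results are at most 1 apart. Fact 1 then supplies the components. By compactness, minimizers exist.

*Necessity.* With one hidden position, the training values are feasible exactly when $\|h_u-h_v\|\ge1$ on conflict edges and $\|h_u-h_v\|\le\|u-v\|$ for all fragments.

Suppose every minimizer has AS-UMR with reference $\mathcal Z$. It then takes one value on $V_0$ and a different value on $V_1$. There is an edge, since otherwise the zero representation would be a minimizer. The two values are therefore at least 1 apart. Any such two-valued representation has power at least $N\alpha\beta$, so the collapsed representation is a minimizer. Its upper constraints are strict for distinct fragments and survive small perturbations.

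If the graph is disconnected, rotate by a small angle the values on a connected piece that contains an edge. Power and edge lengths are unchanged. The new minimizer is not constant on both classes, a contradiction.

If balance fails at $S$, add $\varepsilon e$ to the values on $S\cup\Gamma(S)$, with $\varepsilon>0$ small. Each edge keeps its length or becomes longer. The derivative of the power at $\varepsilon=0$ is $2\big(\alpha\,m(\Gamma(S))-\beta\,m(S)\big)<0$, again a contradiction.

*Sufficiency.* Fix a position and a model with 1-Lipschitz components that fits the data. The two samples defining an edge $uv$ differ in only one argument at each step of the path from this position to the root. Their outputs differ by 1, so $\|h_u-h_v\|\ge1$.

By the supply–demand form of Hall's theorem (Gale 1957), balance gives a probability distribution $\pi$ on the edges with marginals $m(u)/m(V_0)$ on $V_0$ and $m(v)/m(V_1)$ on $V_1$. The power at this position, divided by $N$, is therefore

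$$\sum_{uv}\pi_{uv}\big(\alpha\|h_u\|^2+\beta\|h_v\|^2\big)=\sum_{uv}\pi_{uv}\big(\alpha\beta\|h_u-h_v\|^2+\|\alpha h_u+\beta h_v\|^2\big)\ge\alpha\beta .$$

The collapsed model attains these bounds at all positions simultaneously, so every minimizer does too. On each edge in the support of $\pi$, equality forces $\|h_u-h_v\|=1$ and $\alpha h_u+\beta h_v=0$. Every fragment lies on such an edge. Hence $\|h_u\|=\beta$ on $V_0$ and $\|h_v\|=\alpha$ on $V_1$.

Now every edge satisfies $\|h_u-h_v\|\ge1=\|h_u\|+\|h_v\|$, so $h_u/\beta=-h_v/\alpha$. By connectivity, the representation is collapsed. This is AS-UMR with reference $\mathcal Z$. Theorem 1 with infinite bounds gives correct test predictions. ∎

### A.3 Proofs in Minimal Example Section

**Proof of Corollary 2.** Write $a,b,c,d$ for $h_{00},h_{01},h_{10},h_{11}$, and $\hat y$ for $\hat y_{100}$. Expanding squares gives

$$6W=\|2a+2b+c+d\|^2+4\|a-b\|^2+2\|a-c\|^2+2\|b-d\|^2+\|c-d\|^2+2\|a-d\|^2+2\|b-c\|^2 . \tag{7}$$

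*Necessity.* Choose $a=d$, $\|a-b\|=\|a-c\|=1$ and $\|b-c\|=\frac12$. Translate so that $2a+2b+c+d=0$. Then (7) gives $W=19/12$. With $\hat y=\frac12$ and $\hat y_{110}=0$, all Lipschitz constraints hold. So for $P\ge19/12$, some admissible model has a zero margin.

*Sufficiency.* Consider

$$\begin{aligned}F={}&(\hat y-\tfrac12)+\big[(\hat y-1)^2-\|b-c\|^2\big]+3[W-P]\\&+2\big[1-\|a-b\|^2\big]+\big[1-\|a-c\|^2\big]+\big[1-\|b-d\|^2\big]+\tfrac12\big[1-\|c-d\|^2\big].\end{aligned}$$

Each bracket is a defect. The first compares $100$ with $010$, the second is the premise, and the last four compare training samples with $x_3=1$. By (7),

$$F=(\hat y-\tfrac12)^2+\tfrac12\|2a+2b+c+d\|^2+\|a-d\|^2+\tfrac{19}4-3P .$$

Its infimum is positive when $P<19/12$. Flipping $x_2$ and the label preserves the specification and exchanges the two margins, so both margins have weights. Proposition 3 completes the proof. ∎

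The same triangle with base $\|b-c\|=t$ has power $\frac32+\frac{t^2}{3}$. Every $P>3/2$ therefore admits models in which the test input of $g$ on $100$ is unseen.

### A.4 Proofs in Discussion Section

**Proof of Proposition 6.** Suppose weighted alignment fails. It still fails after we add enough coordinates to make the specification wide. By Proposition 2, the widened specification has an assignment with nonpositive defects and a nonpositive margin.

In each hidden space $E$, split the free values as $h_v=p_v+r_v$ with $p_v\in S_E$ and $r_v\perp S_E$. Apply the Johnson–Lindenstrauss lemma (1984) to the $k$ vectors $r_v$ and the origin. It gives a linear map $\Pi$ into at most $C\varepsilon^{-2}\log(k+1)$ dimensions that multiplies all their squared pairwise distances by factors in $[1,1+\varepsilon]$.

Place the image of $\Pi$ in the original spare dimensions, and replace $h_v$ by $p_v+\Pi r_v$. No squared norm or squared distance decreases, and none grows by more than a factor $1+\varepsilon$. Known values and outputs are unchanged. By Fact 1, the specification with enlarged bounds and budgets has a failing admissible model at the original widths. ∎
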